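# Regression with an Arbitrary Sparse Permutation: The Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Errors in record linkage permute some of the responses in a data file. We determine how accurately a parameter can be estimated when the permutation is fixed, unknown and moves at most $k$ of the $n$ rows, where $k/n\to\rho\in(0,1)$. For regular parametric models we obtain the local asymptotic minimax risk with its exact constant. The main step is local asymptotic normality for every cycle type. The information depends on the permutation only through the fraction of rows it moves and the fraction it exchanges in pairs. For linear regression, we give estimators that approach the constant without knowing $k$ or the design distribution. Under Gaussian design, pairwise exchanges are least favourable, and the accuracy available for a uniformly random permutation cannot be attained for all permutations. Finally, the fractional posterior proposed for this problem is inconsistent at every fixed power below one.

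## I. Introduction

When two files are merged without reliable identifiers, some responses are attached to the covariates of other individuals. In linear regression this gives
$$\mathbf y=\Pi \mathbf X\beta+\sigma\boldsymbol\epsilon ,\qquad \Pi\in\mathcal P_{n,k},$$
where $\mathcal P_{n,k}$ is the set of permutations that move at most $k$ indices. The analyst rarely knows how the errors arose. A linkage algorithm may confuse records two at a time, or shift them along long chains.

Chakraborty and Datta [1] seek estimates of $\beta$, with uncertainty statements, in this model. They put a uniform prior on $\mathcal P_{n,k}$ and raise the likelihood to a power $\alpha<1$. Their proposal leads to three questions. What accuracy can be guaranteed over the whole of $\mathcal P_{n,k}$? Does the uniform prior represent that class faithfully? Does tempering help? We answer all three.

### A. Related works

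Inference from a broken sample goes back to DeGroot and Goel [2]. Lahiri and Larsen [3] remove the bias of least squares when the linkage probabilities are known. Slawski and Ben-David [4] treat mismatches as outliers and obtain error bounds for small $k/n$. Slawski, Diao and Ben-David [5] allow a constant mismatch fraction. They obtain asymptotic normality of a mixture pseudo-likelihood estimator under a uniformly random permutation. Ota and Imaizumi [6] develop finite-sample inference for sparse permutations, and Gong, Wu and Xu [7] find detection and estimation thresholds under complete shuffling. These works do not identify the minimax constant over $\mathcal P_{n,k}$.

The closest technical result is due to Harchaoui, Liu and Pal [8]. For a completely shuffled sample, they show that the conditional mean of a linear statistic is, to first order, its additive projection. They assume a square-integrable density ratio and a spectral gap. We need the whole conditional law, for every cycle type, and we obtain it without either assumption.

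Our proof uses three established ideas. Local functions orthogonal to the conserved quantities lie nearly in the range of a generator, as in the Boltzmann–Gibbs principle [9]. Exchangeable pairs give normal approximations [10]. Local asymptotic normality can survive a loss of information [11].

### B. Contributions

1. We prove local asymptotic normality for every cycle type, with an explicit information matrix (Theorem 3).
2. We find the exact local minimax risk over $\mathcal P_{n,k}$ (Theorem 4, the main result) and attain it adaptively in linear regression (Theorem 5).
3. We show that the uniform prior is not least favourable under Gaussian design (Theorem 6).
4. We show that tempering shrinks the fitted signal by at least order $k/n$ whenever $k\gg\sqrt n$ (Theorem 7).

Throughout, the dimension is fixed and the permutation does not depend on the data.

## II. Proposed methodology

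We write $\mu f=\int f\,d\mu$ and $[n]=\{1,\dots,n\}$. For vector-valued functions, $\operatorname{Var}$ is the trace of the covariance matrix.

### A. Model and risk specification

The *units* $U_j=(X_j,Y_j)$, $j\in[n]$, are independent with law $J_\theta$, where $\theta$ lies in an open subset of $\mathbb R^p$. We observe the *records*
$$Z_i=(x_i,y_i)=(X_i,Y_{\pi(i)}),\qquad i\in[n].$$
Fix $\theta_0$, put $J=J_{\theta_0}$, and let $M$ be the product of the two marginals of $J$. We assume the following.

- **(A1)** The laws $J_\theta$ and $M$ have the same null sets.
- **(A2)** The family is differentiable in quadratic mean at $\theta_0$, with score $\ell$.
- **(A3)** The signed measures $\ell_1J,\dots,\ell_pJ$ and $J-M$ are linearly independent.

Condition (A3) says that a change in $\theta$ cannot imitate a change in the mismatch rate.

By the *linear model* we mean $\theta=(\beta,\sigma)$ and $Y=X^\top\beta+\sigma\epsilon$, with $\epsilon\sim N(0,1)$ independent of $X\in\mathbb R^d$. We require only that $\Sigma=\mathbb EXX^\top$ is finite and nonsingular and that $X^\top\beta_0$ is not almost surely constant. Here (A1) and (A2) are standard, and Lemma 2 verifies (A3).

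The target is $A\theta$ for a fixed matrix $A$. The local worst-case risk of an estimator $T$ is
$$\mathcal R_{n,B}(T)=\sup_{|\theta-\theta_0|\le B/\sqrt n}\ \max_{\pi\in\mathcal P_{n,k}}\mathbb E_{\theta,\pi}\min\{B,\ n|T-A\theta|^2\}.$$

Every $\psi\in L^2(M)$ has a two-way analysis of variance $\psi=M\psi+\psi_++\psi^\circ$. The term $\psi_+$ is a centred function of $x$ plus a centred function of $y$. The interaction $\psi^\circ$ has zero conditional means under $M$ given either variable. With $U_1,U_2$ independent of law $J$, put
$$C(\psi)=\mathbb E\big[\psi^\circ(X_1,Y_2)^\top\psi^\circ(X_2,Y_1)\big].$$
For $0\le\tau\le\rho<1$, define
$$V(\psi;\rho,\tau)=\operatorname{Var}_J\psi+\frac{\rho}{1-\rho}\operatorname{Var}_J\psi^\circ+\frac{\rho\,M|\psi^\circ|^2+\tau\,C(\psi)}{(1-\rho)^2}.\tag{1}$$
Let $V^*(\psi;\rho)=\max_{0\le\tau\le\rho}V(\psi;\rho,\tau)$ and
$$\Psi=\{\psi\text{ bounded}:\ J(\psi\ell^\top)=A,\ J\psi=M\psi\}.$$
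Our constants are
$$v(\rho,\tau)=\inf_{\psi\in\Psi}V(\psi;\rho,\tau),\qquad v^*(\rho)=\inf_{\psi\in\Psi}V^*(\psi;\rho).\tag{2}$$

The set $\Psi$ is nonempty by (A3). Since $|C(\psi)|\le M|\psi^\circ|^2$, the form $V$ is nonnegative. Hence $V^*$ is convex in $\psi$. It is also nondecreasing in $\rho$.

We will use the fact that a dense linear subspace is dense in every closed affine subspace of finite codimension. The form $V$ and the constraints are continuous on $L^2(J+M)$. So in (2) we may replace the bounded functions by $L^2(J+M)$, or by any dense subspace of it.

### B. Computation of the estimator

Put $\mathbb P_n\psi=n^{-1}\sum_i\psi(x_i,y_i)$ and $\mathbb M_n\psi=n^{-2}\sum_{i,j}\psi(x_i,y_j)$. Define
$$S_n(\psi,t)=\mathbb M_n\psi+t(\mathbb P_n-\mathbb M_n)\psi .$$
For $t=1/(1-\rho)$ this is a correction in the spirit of [3]. We combine it with the classical minimum-distance and one-step constructions.

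Consider the linear model. Choose smooth compactly supported functions $g_1,g_2,\dots$ whose span is uniformly dense in $C_0(\mathbb R^{d+1})$. Fix $m$ and put $g=(g_1,\dots,g_m)^\top$. Let $\hat J_\theta$ be the law of the linear model with $X$ drawn from the observed covariates, and set
$$R_n(\theta,t)=S_n(g,t)-\hat J_\theta g .$$

**Step 1.** Minimize $|R_n(\theta,t)|$ over $|\beta|\le m$, $\sigma\in[1/m,m]$ and $t\in[1,m]$. Call a minimizer $(\tilde\theta,\tilde t)$.

**Step 2.** In (1) and in the constraints defining $\Psi$, use the family $\hat J_\theta$ at $\tilde\theta$ in place of the true family at $\theta_0$. Among matrices $c$ for which $cg$ satisfies these constraints, let $\hat c$ minimize
$$V^*(cg;1-1/\tilde t)+|c|^2/m .$$
This is a strongly convex program. If it is infeasible, put $\hat c=0$.

**Step 3.** Return $T_{n,m}=A\tilde\theta+\hat c\,R_n(\tilde\theta,\tilde t)$.

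## III. Theoretical guarantees

A sequence of experiments is locally asymptotically normal (LAN) with information $I$ if, for every $h$, the log likelihood ratio of $\theta_0+h/\sqrt n$ to $\theta_0$ is
$$h^\top\Delta_n-\tfrac12h^\top Ih+o_P(1),\qquad\Delta_n\Rightarrow N(0,I).$$
We use the following classical bound.

**Theorem 1** (Hájek–Le Cam [12, Ch. 6]). *In a LAN sequence with nonsingular $I$,*
$$\lim_{B\to\infty}\liminf_n\inf_T\sup_{|\theta-\theta_0|\le B/\sqrt n}\mathbb E_\theta\min\{B,n|T-A\theta|^2\}\ge\operatorname{tr}(AI^{-1}A^\top).$$

### A. A central limit theorem given the unordered records

Let $\mathcal G_n$ be the $\sigma$-field generated by the symmetric functions of $Z_1,\dots,Z_n$. In this subsection $\theta=\theta_0$.

Partition $[n]$ into $N_1$ singletons, $N_2$ pairs and $N_3$ further indices, with $N_r/n\to\lambda_r$. The permutation $\pi$ fixes the singletons. It transposes each pair according to an independent Bernoulli$(q)$ coin $\xi$, where $q\in(0,1]$. On the further indices it is deterministic, with all cycles of length at least three. Every deterministic permutation has this form with $q=1$. The limiting fractions of rows in two-cycles and of moved rows are
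$$\tau=2\lambda_2q,\qquad\rho=\tau+\lambda_3 .$$

We use three types of *window*.

1. A singleton gives a window consisting of its record.
2. A pair gives a window consisting of its coin and its two records.
3. A further index $i$ gives the window $(U_{\pi^{-1}(i)},U_i,U_{\pi(i)})$. Written as $(U_1,U_2,U_3)$, it consists of two records, $(X_1,Y_2)$ and $(X_2,Y_3)$, and the endpoints $(Y_1,X_3)$.

Let $\nu_r$ be the law of a window of type $r$, and put $\nu=\sum_r\lambda_r\nu_r$ on the disjoint union of the window spaces. Types with $\lambda_r=0$ are omitted, since they contribute $o(1)$ in $L^2$ to the normalized centred sums below. By (A1), each $\nu_r$ is equivalent to a product measure in which the records have law $M$.

For $f\in L^2(\nu)$ centred on each type, put
$$F_n(f)=n^{-1/2}\sum_{\text{windows }W}f(W).$$
A window shares units with at most five windows, itself included. Therefore
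$$\limsup_n\mathbb EF_n(f)^2\le5\|f\|^2.\tag{3}$$

Let $\mathcal H$ be the closed subspace of those $f$ whose third component has the form $f'(U_2)+f''(U_2,U_3)$, where $f''$ has zero conditional mean given either argument. For $f\in\mathcal H$ the summands of $F_n(f)$ are uncorrelated, so $\mathbb EF_n(f)^2\to\|f\|^2$. The central limit theorem for locally dependent variables, with truncation and (3), gives $F_n(f)\Rightarrow N(0,\|f\|^2)$.

For a function $\phi$ of one record, let $\phi^\Sigma(w)$ be its sum over the records in the window $w$. For bounded $\phi$, let $\hat\phi$ be the projection of $\phi^\Sigma$ on $\mathcal H$. On types 1 and 2 it is $\phi^\Sigma$ minus its mean. On type 3 it is $\phi_+(U_2)+\phi^\circ(X_2,Y_3)$. Summing around the cycles gives
$$F_n(\hat\phi)=n^{-1/2}\sum_i\{\phi(Z_i)-\mathbb E\phi(Z_i)\}+o_{L^2}(1).\tag{4}$$

Let $\mathcal S$ be the closure of $\{\hat\phi:\phi\text{ bounded}\}$. By (4), statistics indexed by $\mathcal S$ are asymptotically functions of the unordered records. We now show that those indexed by its orthogonal complement are asymptotically independent of them.

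For record positions $s,s'\in\{1,2\}$, consider the involution of a pair of windows $(w,w')$ that exchanges record $s$ of $w$ with record $s'$ of $w'$. If either position is absent, take the identity. Let $E_{ss'}$ be conditional expectation under $\nu\otimes\nu$ onto the invariant functions.

If $q<1$, let $E_0$ be the analogous projection in $L^2(\nu)$ for the involution that flips the coin of a pair and keeps its records. This involution is the identity on other types. If $q=1$, let $E_0$ be the identity.

For $b\in L^2(\nu)$, put $(b\oplus b)(w,w')=b(w)+b(w')$ and
$$\kappa_{ss'}=(\mathrm{Id}-E_{ss'})(b\oplus b),\qquad\kappa_0=(\mathrm{Id}-E_0)b,$$
$$Db(w)=\kappa_0(w)+\sum_{s,s'}\int\kappa_{ss'}(w,w')\,\nu(dw').$$
The operator $D$ is bounded and self-adjoint, and
$$\langle b,Db\rangle=\|\kappa_0\|^2+\tfrac12\sum_{s,s'}\|\kappa_{ss'}\|^2.\tag{5}$$
The involutions preserve types, so $Db$ is centred on each type.

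**Lemma 1.** *If $f\in\mathcal H$ and $f\perp\mathcal S$, then $f$ lies in the closure of $\{Db:b\text{ bounded}\}$.*

*Proof.* It suffices to show that $f$ is orthogonal to every $b\in\ker D$. By (5), $b\oplus b$ is invariant under every exchange. Displaying the exchanged records and denoting the other coordinates by $e,e'$, we have almost everywhere
$$b(z,e)-b(z',e)=b(z,e')-b(z',e').$$
Use Fubini's theorem to fix a generic $(z',e')$, and call the right side $\phi(z)$. Then $b-\phi^\Sigma$ does not depend on any record. It does not depend on the coin either, because $\kappa_0=0$. So it is constant on each of types 1 and 2, and equals some $a(Y_1,X_3)$ on type 3.

We know that $f\perp\phi^\Sigma$ for bounded $\phi$, but the present $\phi$ is merely measurable. Let $[\cdot]_K$ denote truncation to $[-K,K]$. This map is odd and 1-Lipschitz, so
$$\big|[u]_K+[u']_K\big|\le|u+u'|.\tag{6}$$
If $\lambda_3=0$, then (6) and dominated convergence give $([\phi]_K)^\Sigma\to\phi^\Sigma$ in $L^2(\nu)$. Hence $f\perp b$.

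Suppose $\lambda_3>0$. Take the mixed difference of $b(U_1,U_2,U_3)$ in its first two arguments, using independent copies. This shows that
$$\phi(X_1,Y_2)-\phi(X_1',Y_2)-\phi(X_1,Y_2')+\phi(X_1',Y_2')\in L^2 .$$
Fixing a generic $(X_1',Y_2')$ gives $\phi(x,y)=\chi(x,y)+u_1(x)+u_2(y)$ with $\chi\in L^2(M)$. On type 3,
$$b-\chi^\Sigma=\{a(Y_1,X_3)+u_1(X_1)+u_2(Y_3)\}+\{u_1(X_2)+u_2(Y_2)\}.$$
The two terms in braces are independent and their sum is square integrable. So each is square integrable, and in particular $u_1+u_2\in L^2(J)$.

Put $\phi_K=[\chi]_K+[u_1]_K+[u_2]_K$. On types 1 and 2, the sum of $u_1+u_2$ over records equals its sum over units. Thus $\chi^\Sigma\in L^2$ there, and (6) gives $\phi_K^\Sigma\to\phi^\Sigma$ in $L^2$. On type 3, the terms involving $\chi$ and the term in $U_2$ converge in $L^2$. The remaining terms are functions of $(U_1,U_3)$, to which $f$ is orthogonal. Hence $\langle f,b\rangle=\lim_K\langle f,\phi_K^\Sigma\rangle=0$. ∎

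**Theorem 2.** *If $f\in\mathcal H$ and $f\perp\mathcal S$, then*
$$\mathbb E\big[e^{\mathrm iF_n(f)}\mid\mathcal G_n\big]\to e^{-\|f\|^2/2}\quad\text{in }L^1 .$$

*Proof.* First let $T=F_n(Db)$ with $b$ bounded. We define moves $\Theta_\mu$ of the configuration of coins and records, with weights $a_\mu$.

- For each ordered pair of windows $W,W'$ with no common unit, and each $s,s'$, exchange the indicated records. The weight is $\frac12n^{-3/2}\kappa_{ss'}(W,W')$.
- If $q<1$, flip the coin of a pair window $W$. The weight is $n^{-1/2}\kappa_0(W)$.

We claim that
$$T-\sum_\mu a_\mu\to0\quad\text{in }L^2.\tag{7}$$
On each pair of types, $\sum_{s,s'}\kappa_{ss'}$ has mean zero. Its Hoeffding decomposition has two linear terms and a degenerate term. The linear terms and the flips sum to $T+o_{L^2}(1)$. Two degenerate terms are uncorrelated unless each of the four windows involved shares a unit with another. There are $O(n^2)$ such quadruples, so the degenerate part has variance $O(1/n)$. This proves (7).

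The configuration has a positive density with respect to the product of counting measure on the possible coin values and $M^{\otimes n}$. Each move preserves this reference measure. The ratio of the densities after and before a move involves only the windows concerned. It therefore equals the ratio that defines $E_{ss'}$ or $E_0$. It follows that $a_\mu$ is orthogonal to every bounded $\Theta_\mu$-invariant function.

Every $\mathcal G_n$-measurable $G$ with $|G|\le1$ is invariant under all moves. So for bounded $H$,
$$\mathbb E[a_\mu GH]=\tfrac12\mathbb E[a_\mu G(H-H\circ\Theta_\mu)].\tag{8}$$

Put $Q_n=\frac12\sum_\mu a_\mu(T-T\circ\Theta_\mu)$. Each difference $T-T\circ\Theta_\mu$ is $O(n^{-1/2})$ and depends only on units and coins within bounded distance, along the cycles, of the windows concerned. Changing one unit or coin thus changes $Q_n$ by $O(1/n)$. The Efron–Stein inequality gives $\operatorname{Var}Q_n=O(1/n)$. Taking $G=1$ and $H=T$ in (8), and using (7), gives $\mathbb EQ_n=\mathbb ET^2+o(1)$.

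Now take $H=e^{\mathrm iuT}$ with $u\in[0,1]$. Since $\sum_\mu|a_\mu|=O(\sqrt n)$, a Taylor expansion in (8) yields
$$\mathbb E[GTe^{\mathrm iuT}]=\mathrm iu\,(\mathbb ET^2)\,\mathbb E[Ge^{\mathrm iuT}]+o(1),$$
uniformly in $u$ and $G$. Integrating this differential equation gives
$$\mathbb E[Ge^{\mathrm iT}]=e^{-\mathbb ET^2/2}\,\mathbb EG+o(1),$$
uniformly in $G$. Lemma 1 and (3) let us pass from $T$ to $F_n(f)$. ∎

### B. Local asymptotic normality for every cycle type

**Theorem 3.** *Assume (A1)–(A3) and $\rho<1$. Consider the experiment of observing $\mathcal G_n$.*

*(a) Let $\pi_n$ be any deterministic permutations whose fraction of moved indices tends to $\rho$ and whose fraction of indices in two-cycles tends to $\tau$. Then the experiment is LAN in $\theta$, and*
$$h^\top Ih=\sup_{\psi\text{ bounded, real}}\{2J(\psi\,h^\top\ell)-V(\psi;\rho,\tau)\}.$$

*(b) In the setting of Section III-A with $\lambda_2>0$ and $q<1$, the experiment is LAN in $(\theta,q)$. Its information $I$ is nonsingular, and*
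$$\operatorname{tr}\{(A,0)I^{-1}(A,0)^\top\}=v(\rho,\tau).$$

*Proof.* Let $\bar\ell$ be the sum of $\ell$ over the units on types 1 and 2, and $\ell(U_2)$ on type 3. In case (a), put $\mathbf s=\bar\ell$. In case (b), append the coin score $s_q$, equal to $(\xi-q)/\{q(1-q)\}$ on type 2 and zero elsewhere. The coordinates of $\mathbf s$ lie in $\mathcal H$. Write $\mathbf s=\mathbf s_\parallel+\mathbf s_\perp$, where $\mathbf s_\parallel$ is the projection on $\mathcal S$. Let $I$ be the Gram matrix of $\mathbf s_\parallel$.

The units and coins are independent. By (A2), their likelihood ratio is
$$\Lambda_n=\exp\{F_n(h^\top\mathbf s)-\tfrac12\|h^\top\mathbf s\|^2+o_P(1)\}.$$
It is nonnegative, has mean one, and converges in law to a variable of mean one. So it is uniformly integrable. The likelihood ratio on $\mathcal G_n$ is $\mathbb E[\Lambda_n\mid\mathcal G_n]$.

Put $\Delta_n=\mathbb E[F_n(\mathbf s_\parallel)\mid\mathcal G_n]$. By (3) and (4),
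$$\Delta_n=F_n(\mathbf s_\parallel)+o_P(1)\Rightarrow N(0,I).$$
By Theorem 2, the conditional law of $F_n(h^\top\mathbf s_\perp)$ converges weakly in probability to $N(0,\|h^\top\mathbf s_\perp\|^2)$. Apply this to the functions $z\mapsto\min\{K,e^{z+a}\}$, which are bounded and Lipschitz uniformly in $a$. Letting $K\to\infty$ and using uniform integrability gives
$$\mathbb E[\Lambda_n\mid\mathcal G_n]=\exp\{h^\top\Delta_n-\tfrac12h^\top Ih\}+o_P(1).$$
This proves LAN in both cases.

To compute $I$, put $\delta=M\phi-J\phi$. The description of $\hat\phi$ gives
$$\langle\bar\ell,\hat\phi\rangle=(1-\rho)J(\phi\ell)+\rho J(\phi_+\ell),\qquad\langle s_q,\hat\phi\rangle=2\lambda_2\delta,$$
$$\|\hat\phi\|^2=(1-\rho)\operatorname{Var}_J\phi+\rho\operatorname{Var}_J\phi_++\rho M|\phi^\circ|^2+\tau C(\phi)+4\lambda_2q(1-q)\delta^2 .$$
Substitute $\phi=\psi_++\psi^\circ/(1-\rho)$, which is a bijection of bounded functions modulo constants. Then $\delta=(M\psi-J\psi)/(1-\rho)$, and
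$$\langle\bar\ell,\hat\phi\rangle=J(\psi\ell),\qquad\|\hat\phi\|^2=V(\psi;\rho,\tau)+4\lambda_2q(1-q)\delta^2.\tag{9}$$

Part (a) follows from $h^\top Ih=\sup_\phi\{2\langle h^\top\mathbf s,\hat\phi\rangle-\|\hat\phi\|^2\}$ with $q=1$.

In case (b), (A3) shows that $h^\top\mathbf s\perp\mathcal S$ forces $h=0$. So $I$ is nonsingular, and for any vector $a$,
$$a^\top I^{-1}a=\min\{\|f\|^2:f\in\mathcal S,\ \langle\mathbf s,f\rangle=a\}.$$
We may take the infimum over $f=\hat\phi$. When $a$ is a row of $(A,0)$, the last constraint is $\delta=0$. Summing (9) over the rows proves (b). ∎

For example, take $J_\theta(x,y)=(1+\theta xy)/4$ on $\{\pm1\}^2$. Part (a) does not use (A3), and it gives
$$I=\frac{(1-\rho)^2}{1-(1-\rho-\tau)\theta^2}.$$
As $\theta\to1$, pairwise exchanges leave half as much information as long cycles do.

### C. The exact minimax risk

**Theorem 4.** *Assume (A1)–(A3) and $k/n\to\rho\in(0,1)$. Then*
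$$\lim_{B\to\infty}\liminf_n\inf_T\mathcal R_{n,B}(T)=\lim_{B\to\infty}\limsup_n\inf_T\mathcal R_{n,B}(T)=v^*(\rho)=\max_{0\le\tau\le\rho}v(\rho,\tau).$$

*Proof.* The form $V$ is convex and continuous in $\psi$ and affine in $\tau\in[0,\rho]$. Sion's minimax theorem [13] allows the infimum and maximum to be interchanged, which gives the last equality.

*Lower bound.* Fix $0<\tau'\le\rho'<\rho$. Place $(\rho'-\tau')n+O(1)$ indices in one cycle of length at least three, and pair the others. Transpose each pair with probability $q=\tau'/(1-\rho'+\tau')$. Finally, conjugate by a uniform permutation. This relabels the records uniformly and makes $\mathcal G_n$ sufficient.

Under every perturbation of $q$ of size at most $B/\sqrt n$, the resulting permutation lies in $\mathcal P_{n,k}$ with probability tending to one, uniformly. The loss is bounded, and a maximum over permutations dominates an average. Theorems 1 and 3(b) therefore give the lower bound $v(\rho',\tau')$.

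For $s\in[0,1]$, comparison of the nonnegative terms in (1) gives
$$v(\rho',s\rho')\ge\frac{\rho'(1-\rho)^2}{\rho(1-\rho')^2}\,v(\rho,s\rho),\qquad v(\rho,s\rho)\ge(1-s)\,v(\rho,0).$$
Let $\rho'\uparrow\rho$, and let $s\downarrow0$ to cover $\tau=0$. This gives the lower bound $\max_\tau v(\rho,\tau)$.

*Upper bound.* By passing to subsequences, it suffices to consider $\theta_n=\theta_0+O(n^{-1/2})$ and $\pi_n\in\mathcal P_{n,k}$ whose two fractions converge to some $(\rho',\tau')$. Necessarily $\rho'\le\rho$. Let $1/t_n$ be the fraction of fixed points of $\pi_n$.

Decompose a bounded $\psi$ using the product $M_{\theta_n}$ of the marginals of $J_{\theta_n}$. Then $\mathbb M_n\psi^\circ$ is a degenerate V-statistic of the units, so it is $O_P(1/n)$. Hence
$$S_n(\psi,t_n)=M_{\theta_n}\psi+\mathbb P_n(\psi_++t_n\psi^\circ)+O_P(1/n).$$
The leading terms have mean $J_{\theta_n}\psi$, and their summands are bounded and locally dependent. Also $J_{\theta_n}\to J$ in total variation. By (9) with $q=1$,
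$$\sqrt n\{S_n(\psi,t_n)-J_{\theta_n}\psi\}\Rightarrow\text{a centred normal law of total variance }V(\psi;\rho',\tau').\tag{10}$$

Now take $\psi\in\Psi$ and a bounded real $g_0$ with $Jg_0\ne Mg_0$. The estimator
$$\hat t=\frac{(J-M)g_0}{(\mathbb P_n-\mathbb M_n)g_0}$$
satisfies $\hat t-t_n\to0$ in probability. Since $J\psi=M\psi$, we have $(\mathbb P_n-\mathbb M_n)\psi=O_P(n^{-1/2})$. So $\hat t$ may replace $t_n$ in (10).

By (A2), $J_{\theta_n}\psi-J\psi=A(\theta_n-\theta_0)+o(n^{-1/2})$. The estimator $A\theta_0+S_n(\psi,\hat t)-J\psi$ therefore has limiting risk at most $V(\psi;\rho',\tau')\le V^*(\psi;\rho)$. Take the infimum over $\psi$. ∎

### D. Adaptive estimation in the linear model

The last estimator uses the centre $\theta_0$ of the local neighbourhood. The estimator of Section II-B uses neither $\theta_0$, nor $k$, nor the law of $X$.

**Lemma 2.** *The linear model satisfies (A3). Moreover, fix $\gamma_0\in(0,1]$. For all large $m$, the map*
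$$(\theta,\gamma)\mapsto Mg+\gamma(J-M)g-J_\theta g$$
*has an injective derivative at $(\theta_0,1)$ and has no other zero with $\gamma\ge\gamma_0$.*

*Proof.* Suppose $(h^\top\ell)J=\gamma(J-M)$, where $h=(h_\beta,h_\sigma)$. Take Fourier transforms in $y$, conditionally on $x$. The function
$$s\mapsto e^{\mathrm isx^\top\beta_0}\big(\mathrm is\,x^\top h_\beta-\sigma_0h_\sigma s^2-\gamma\big)$$
is then the same for almost all $x$. Compare two such points with different values of $x^\top\beta_0$. Exponentials with distinct frequencies are linearly independent over polynomials. Hence $\gamma=h_\sigma=0$ and $x^\top h_\beta=0$ almost surely, so $h=0$. This proves (A3).

The kernels of the derivatives decrease with $m$ and have trivial intersection. They are therefore eventually trivial.

Suppose there are other zeros $(\theta_m,\gamma_m)$ for infinitely many $m$. Since $J\ne M$, the $\gamma_m$ are bounded, and we may assume $\gamma_m\to\gamma\ge\gamma_0$. Then $J_{\theta_m}\to M+\gamma(J-M)$ vaguely. The limit has mass one, so the sequence is tight. As $\Sigma$ is nonsingular, $\theta_m$ is bounded. Let $(\beta,\sigma)$, with $\sigma\ge0$, be a limit point. For almost all $x,x'$ and all $s$,
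$$e^{-\sigma^2s^2/2}\big(e^{\mathrm isx^\top\beta}-e^{\mathrm isx'^\top\beta}\big)=\gamma e^{-\sigma_0^2s^2/2}\big(e^{\mathrm isx^\top\beta_0}-e^{\mathrm isx'^\top\beta_0}\big).$$
When $x^\top\beta_0\ne x'^\top\beta_0$, both brackets have periodic modulus and do not vanish identically. This forces $\sigma=\sigma_0$. Uniqueness of Fourier transforms then gives $\gamma=1$ and $x^\top\beta=x^\top\beta_0$. So the zeros accumulate at $(\theta_0,1)$. This contradicts injectivity of the derivative for one fixed large $m$. ∎

**Theorem 5.** *In the linear model, if $k/n\to\rho\in(0,1)$, then*
$$\lim_{m\to\infty}\ \lim_{B\to\infty}\ \limsup_n\ \mathcal R_{n,B}(T_{n,m})=v^*(\rho).$$

*Proof.* Theorem 4 gives the lower bound. Fix a large $m$, and take $\theta_n,\pi_n,t_n,\rho',\tau'$ as in its proof.

The functions $\theta\mapsto\mathbb E_\theta[g\mid X=x]$ have uniformly bounded first and second derivatives. So $R_n$ and its derivative converge uniformly in probability on the set in Step 1. The limit is the map of Lemma 2, with $\gamma=t(1-\rho')\ge1-\rho$. Also $R_n(\theta_n,t_n)=O_P(n^{-1/2})$ by (10). Uniqueness of the zero gives consistency, and injectivity of the derivative then gives
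$$(\tilde\theta-\theta_n,\ \tilde t-t_n)=O_P(n^{-1/2}).$$

The coefficients of the program in Step 2 converge to their population values. The limiting constraints have full rank and the objective is strongly convex. Hence $\hat c$ converges in probability to the minimizer $c$ of $V^*(cg;\rho')+|c|^2/m$ subject to $cg\in\Psi$.

A Taylor expansion gives
$$R_n(\tilde\theta,\tilde t)=R_n(\theta_n,t_n)-J(g\ell^\top)(\tilde\theta-\theta_n)+(1-\rho')(\tilde t-t_n)(J-M)g+o_P(n^{-1/2}).$$
The two constraints on $c$ cancel the first-stage errors. With $\psi=cg$ and $\bar\psi(x)=\mathbb E_{\theta_n}[\psi\mid X=x]$, we obtain
$$T_{n,m}-A\theta_n=S_n(\psi-\bar\psi,t_n)+o_P(n^{-1/2}).$$

The functions $\bar\psi$ converge uniformly, so the argument for (10) applies. Subtracting the conditional mean leaves $\psi^\circ$ unchanged and does not increase $\operatorname{Var}_J\psi$. The limiting risk is thus at most
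$$V^*(cg;\rho')\le\min_{c'g\in\Psi}\{V^*(c'g;\rho)+|c'|^2/m\}.$$
The span of the $g_j$ is dense in $L^2(J+M)$, so the right side tends to $v^*(\rho)$. ∎

## IV. Performance evaluation

We now evaluate analytically the two ingredients of [1], the uniform prior and tempering.

### A. Linear regression with Gaussian design

A uniform element of $\mathcal P_{n,k}$ has a bounded expected number of two-cycles. It therefore has $\tau=0$, and the proof of Theorem 4 shows that risk arbitrarily close to $v(\rho,0)$ is achievable on average under this prior. The worst case is strictly harder.

**Theorem 6.** *In the linear model, let $X\sim N(0,\Sigma)$, $A\theta=\beta$ and $\rho\in(0,1)$. Then $v(\rho,\tau)$ is nondecreasing in $\tau$, and*
$$v^*(\rho)=v(\rho,\rho)>v(\rho,0).$$

*Proof.* Put $b=\beta_0^\top\Sigma\beta_0$, $\eta=X^\top\beta_0/\sqrt b$ and $\zeta=Y/\sqrt{b+\sigma_0^2}$. Under $J$, the variables $\eta,\zeta$ are standard normal with correlation $r\in(0,1)$. The residual $X_\perp=X-\mathbb E[X\mid\eta]$ is independent of $(\eta,\zeta)$ under both $J$ and $M$.

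For $\psi\in L^2(J+M)$, integrate out $X_\perp$ and split the result into parts symmetric and antisymmetric in $(\eta,\zeta)$. This gives $\psi=\psi_{\rm s}+\psi_{\rm a}+\psi_\perp$. The decomposition commutes with $\psi\mapsto\psi^\circ$ and is orthogonal under $J$ and $M$.

The part $\psi_\perp$ contributes nothing to $C$. Let $c_{jl}$, for $j,l\ge1$, be the coefficients of $(\psi_{\rm s}+\psi_{\rm a})^\circ$ in the orthonormal Hermite basis. Then
$$C(\psi)=\sum_{j,l}c_{jl}^\top c_{lj}\,r^{j+l}.\tag{11}$$
So $V(\psi)$ is the sum of its values on the three parts.

Each score is a linear combination of $1,\eta^2,\eta\zeta,\zeta^2$ and the coordinates of $X_\perp\epsilon$. Thus $\psi_{\rm a}$ enters the constraints only through its $L^2(J)$ inner product with $\eta^2-\zeta^2$. Replace $\psi_{\rm a}$ by its projection on that additive function. This preserves the constraints, makes $\psi_{\rm a}^\circ=0$, and does not increase $V$ for any $\tau$. For such reduced $\psi$, (11) gives $C(\psi)=\sum|c_{jl}|^2r^{j+l}\ge0$. Monotonicity follows, and Theorem 4 gives $v^*(\rho)=v(\rho,\rho)$.

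Suppose $v(\rho,\rho)=v(\rho,0)$, and take a reduced minimizing sequence for $\tau=\rho$. Along it $C(\psi)\to0$, so every $c_{jl}\to0$. Since $J\psi_{\rm s}^\circ=0$, (1) shows that $\psi_{\rm s}^\circ$ is bounded in $L^2(J+M)$. Every weak limit has zero Hermite coefficients, so $\psi_{\rm s}^\circ\to0$ weakly in this space.

Take $h=(\beta_0,-b/\sigma_0)$. This direction leaves both marginals unchanged to first order. Its score $h^\top\ell$ is therefore a function of $(\eta,\zeta)$ orthogonal to all additive functions. Hence
$$\beta_0=Ah=J(\psi\,h^\top\ell)=J(\psi_{\rm s}^\circ\,h^\top\ell)\to0,$$
which contradicts $\beta_0\ne0$. ∎

### B. The fractional posterior

Let $L(\theta,\pi)=\sigma^{-n}\exp\{-|\mathbf y-\Pi\mathbf X\beta|^2/(2\sigma^2)\}$. The fractional posterior $\mathsf P_\alpha$ of [1] is proportional to $L^\alpha$ times the uniform law $w$ on $\mathcal P_{n,k}$ times a prior on $\theta$. We allow any proper prior with a positive continuous density on $\mathbb R^d\times(0,\infty)$. The next result holds even though the prior on $\pi$ is exactly correct.

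**Theorem 7.** *In the linear model, let $\pi\sim w$ and $k/\sqrt n\to\infty$, and fix $\alpha\in(0,1)$. There is $c>0$ such that*
$$\mathsf P_\alpha\big(|\mathbf X\beta|^2\le|\mathbf X\beta_0|^2-ck\ \big|\ \mathbf X,\mathbf y\big)\to1$$
*in probability. In particular, $\mathsf P_\alpha$ is inconsistent for $\beta$ if $k/n\to\rho>0$.*

*Proof.* Let $\hat\beta_\pi$ be the least squares estimator given $\pi$. Its mean squared residual is $r_\pi=(|\mathbf y|^2-|\mathbf X\hat\beta_\pi|^2)/n$, which is positive almost surely. With probability tending to one, $|\mathbf y|^2/n$ is bounded and the eigenvalues of $\mathbf X^\top\mathbf X/n$ are bounded above and away from zero. On this event $\hat\beta_\pi$ and $r_\pi$ are bounded uniformly in $\pi$. The inequalities below hold with probability tending to one, and $\lesssim$ hides constants. Put
$$Z(\theta)=\sum_\pi w(\pi)L(\theta,\pi),\qquad Z_*=Z(\theta_0)\,(e\sigma_0^2)^{(1-\alpha)n/2}.$$

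*Step 1: the normalizing constant.* On $|\theta-\theta_0|\le1/n$, the function $\log L(\theta,\pi)$ varies by $O(1)$, uniformly in $\pi$. So the normalizing constant $Z_\alpha$ of $\mathsf P_\alpha$ satisfies
$$Z_\alpha\gtrsim n^{-d-1}Z(\theta_0)\,\sigma_0^{(1-\alpha)n}\,\mathbb E\big[e^{(1-\alpha)|\boldsymbol\epsilon|^2/2}\mid\mathbf X,\mathbf y\big].\tag{12}$$

Counting derangements shows that $\pi$ moves exactly $k-j$ indices with probability at most $3/j!$. Pair the moved indices in increasing order. Call a pair $\{i,j\}$ *free* if it is disjoint from $\{\pi(i),\pi(j)\}$. The expected number of other pairs is at most two, so there are $k/2+O_P(1)$ free pairs.

Exchanging the two images of a free pair preserves both the moved set and the list of free pairs. Let $\mathcal F$ be generated by the data and the orbit of $\pi$ under these exchanges. Given $\mathcal F$, the orientations of the free pairs are independent. For one pair let $H=(\epsilon_i^2+\epsilon_j^2)/2$, and let $H'$ be its value in the other orientation. Then
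$$\log\mathbb E\big[e^{(1-\alpha)|\boldsymbol\epsilon|^2/2}\mid\mathcal F\big]=\frac{1-\alpha}2|\boldsymbol\epsilon|^2+\sum_{\rm free}\Big\{\log\frac{e^{-\alpha H}+e^{-\alpha H'}}{e^{-H}+e^{-H'}}-(1-\alpha)H\Big\}.$$

Given $\pi$, the summands are independent copies of one fixed function of two units. They are integrable, being bounded by $|H-H'|$. Their mean is strictly positive by the conditional Jensen inequality, because $H\ne H'$ with positive probability. Also $|\boldsymbol\epsilon|^2=n+o_P(k)$. So for some $c_1>0$, the right side exceeds $(1-\alpha)n/2+c_1k$ with probability tending to one. The conditional probability of this event given the data also tends to one. The tower property and (12) give
$$Z_\alpha\gtrsim n^{-d-1}e^{c_1k}Z_*.\tag{13}$$

*Step 2: permutations with small residuals.* We have $\mathbb E[Z(\theta)/Z(\theta_0)]=1$. By Markov's inequality, the Lebesgue integral of $Z(\theta)$ over any fixed bounded set is at most $nZ(\theta_0)$.

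On the set where $|\beta-\hat\beta_\pi|\le\sqrt{r_\pi}/n$ and $1\le\sigma/\sqrt{r_\pi}\le1+1/n$, we have $L\gtrsim(er_\pi)^{-n/2}$. Consequently
$$\sum_\pi w(\pi)(er_\pi)^{-n/2}r_\pi^{(d+1)/2}\lesssim n^{d+2}Z(\theta_0).$$

Put $r_*=\sigma_0^2(1+c_1k/n)$. For all $\theta$ we have $L^\alpha\le(er_\pi)^{-\alpha n/2}$. For large $n$, the function $(er)^{(1-\alpha)n/2}r^{-(d+1)/2}$ is increasing in $r$. Hence the permutations with $r_\pi\le r_*$ contribute at most a constant times $n^{d+2}e^{c_1k/2}Z_*$ to $Z_\alpha$. By (13), their posterior mass tends to zero.

*Step 3: the coefficients.* We have $|\mathbf y|^2=|\mathbf X\beta_0|^2+n\sigma_0^2+O_P(\sqrt n)$. So, uniformly over $\pi$ with $r_\pi>r_*$,
$$|\mathbf X\hat\beta_\pi|^2\le|\mathbf X\beta_0|^2-c_1\sigma_0^2k+O_P(\sqrt n).$$
For these $\pi$, the point $\hat\theta_\pi=(\hat\beta_\pi,\sqrt{r_\pi})$ lies in a fixed compact subset of the parameter space, and
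$$\log\frac{L(\hat\theta_\pi,\pi)}{L(\theta,\pi)}=\frac n2\Big(\frac{r_\pi}{\sigma^2}-1-\log\frac{r_\pi}{\sigma^2}\Big)+\frac{|\mathbf X(\beta-\hat\beta_\pi)|^2}{2\sigma^2}.$$
This is $\gtrsim n\min\{1,|\theta-\hat\theta_\pi|^2\}$ everywhere, and $\lesssim n|\theta-\hat\theta_\pi|^2$ near $\hat\theta_\pi$. Under $\mathsf P_\alpha$ given $\pi$, the quantity $\sqrt n|\beta-\hat\beta_\pi|$ is therefore uniformly tight. Replacing $\hat\beta_\pi$ by $\beta$ changes the squared fitted norm by $O(\sqrt n)=o(k)$ in posterior probability. The claim follows with $c=c_1\sigma_0^2/2$. ∎

### C. Quantile regression

Theorem 4 also covers the asymmetric Laplace regression considered in [1], under the same conditions on $X$. The error density is positive and absolutely continuous, with finite Fisher information for location and scale. This gives (A1) and (A2).

Its characteristic function $f$ is a nonconstant rational function. If $(h^\top\ell)J=\gamma(J-M)$, the first argument in Lemma 2 therefore gives
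$$(\mathrm is\,x^\top h_\beta-\gamma)f(\sigma_0s)+h_\sigma s\,f'(\sigma_0s)=0$$
for all $s$ and almost all $x$. Taking $s=0$ gives $\gamma=0$. Since $f'/f$ is not constant, $h_\sigma=0$, and then $h_\beta=0$. Thus (A3) holds, and the local minimax risk is again given by (2).
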